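# Minimax-Optimal Personalization with Mixtures of Adaptors and an Unknown Router

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated personalization with mixtures of adaptors, each of $K$ clients uses a shared base model in $\mathbb R^d$ plus its own mixture of $C$ small adaptors. For smooth, $\mu$-strongly convex losses, Almansoori, Horváth and Takáč proved a rate whose leading term is $C\sigma^2/(\mu KT)$ on clustered problems. They assume that gradients can be sampled from the true clusters and that the learned router approaches the true one. We remove both assumptions and determine the optimal rate. For low-rank adaptors with $\rho d$ parameters and isotropic sub-Gaussian noise, it is

$$\frac{\sigma^2}{\mu T}\min\Big\{1,\ \frac{1+(C-1)\rho}{K}+\frac{C-1}{d}\Big\}.$$

With small adaptors and a large model, this is $C$ times better than training the true clusters separately. The upper bound needs no separation, warm start or realizability, and $O(\sqrt\kappa\log 2K)$ communication rounds suffice, where $\kappa$ is the condition number. A polynomial-time variant attains it in an explicit range of parameters.

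## 1 Introduction

Clients in Federated Learning (FL) seldom want the same model, but the models they want often have much in common. The FLoRAL framework of Almansoori et al. [1] expresses this with one base model, $C$ low-rank adaptors, and a *router* $\pi^k$ that tells client $k$ how to mix the adaptors. Ideally, all clients train the base model together and pay extra only for the few parameters in which they differ.

The main theorem of [1] does not yet give this conclusion. Its workers receive unbiased gradients of the true cluster objectives, which presupposes the true router. It assumes that the error of the learned router decays. Its variance reduction also comes from one cluster at a time, so the shared base model brings no gain. An appendix of [1] gives a descent lemma for weight sharing under further heterogeneity assumptions, but no rate.

We study the problem in which each client sees only gradients of its own loss. Our method never estimates the router, which need not be identifiable. The server filters the accumulated gradients through a learned matrix shared by all clients, and periodically recenters the iterates at a structured model.

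**Contributions.**

1. We prove a convergence rate against the best mixture of adaptors, with no hypothesis on the router (Theorem 4.4). The base model gets the full $K$-fold variance reduction. The leading term has no condition number and no logarithm.
2. We prove a matching lower bound for all numbers of clients and adaptors, all ranks and all layer sizes (Theorem 4.5).
3. With the oracle of [1], our theorem implies the bound of [1] without its router hypotheses (Corollary 4.6). We also sharpen that bound for the original iteration (Proposition 4.7).
4. We give a version based on semidefinite programming and identify a range in which it is optimal (Theorem 5.1).

## 2 Related Work

**Multi-task Learning.** FedEM [2] learns soft mixtures and converges to a stationary point. Clustered methods [3, 4] treat one-hot routers under separation conditions, and their benchmark is the rate with known clusters. Salehi et al. [5] recover experts from mixed clients using task-labeled public data and nearly pure clients. We need none of these conditions, and our rate can be below the known-cluster benchmark.

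**Representation Learning.** Sharp rates for estimating a subspace shared by the clients depend on the diversity of the tasks [6, 7]. Low-rank estimators for more general losses are studied in [8, 9]. A shared $C$-dimensional subspace alone cannot give a rate better than $C\sigma^2/(\mu KT)$ for $C\le K$, by Theorem 4.5 with $n=1$. Our gain comes from also using the small size of the adaptors.

**LoRA.** Low-rank adaptors are due to Hu et al. [10]. Other models of collaboration between adaptors are analyzed in [11, 12]. To our knowledge, the minimax rate for a base model with an unknown mixture of adaptors has not been determined.

**Stochastic Optimization.** We build on accelerated dual averaging [13] and restarts [14]. The closest methods are the multistage algorithms for sparse and low-rank recovery [15, 16, 17], from which we take the idea of recentering between stages. They use mirror maps specific to those structures and carry logarithmic factors. We use Gaussian smoothing [18] with the decreasing variance of random playout [19]. Leaving a nonconvex class in order to compete with it with leading constant one is an idea from model aggregation [20].

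## 3 Preliminary

**Notation.** Superscripts $k\in[K]$ index clients and subscripts $c\in[C]$ index adaptors. A collection of client models is a point $X=(X^1,\dots,X^K)$ of the Euclidean space $\mathcal H=(\mathbb R^d)^K$. The projection $P_0$ replaces each block by the mean of the blocks, and $P=I-P_0$. A standard Gaussian vector in $\mathcal H$ is denoted by $\mathbf g$, and the simplex by $\Delta^{C-1}$. The notation $O(\cdot)$ hides universal constants only.

### 3.1 Federated Learning

Client $k$ has a loss $f^k:\mathbb R^d\to\mathbb R$, and $F(X)=\sum_kf^k(X^k)$. Each client may compute $T$ stochastic gradients of its own loss. There are at most $T/H$ communication rounds, with $T\ge2H$. In each round every client uploads one vector in $\mathbb R^d$. Clients have equal weight; Remark B.6 treats unequal weights.

A router $\pi^1,\dots,\pi^K\in\Delta^{C-1}$ defines cluster probabilities, aggregation weights and cluster objectives:

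$$p(c)=\frac1K\sum_k\pi_c^k,\qquad \mathbf p_c^k=\frac{\pi^k_c}{Kp(c)},\qquad f_c=\sum_k\mathbf p_c^kf^k .$$

### 3.2 Parameter-Efficient Adaptors

An *adaptor family* with budget $\rho$ is a polynomial map $\Lambda:\mathbb R^{\rho d}\to\mathbb R^d$ of degree at most two. This covers LoRAs on any number of layers, convolutional LoRAs and adaptive biases. The *LoRA layer* is the case $\mathbb R^d=\mathbb R^{m\times n}$ in which $\Lambda$ multiplies two factors of inner dimension $r\le\min\{m,n\}$, so that $\rho d=r(m+n)$. Define

$$\mathcal M=\Big\{X:\ X^k=\mathbf u+\sum_{c=1}^C\pi_c^k\Lambda(\mathbf a_c),\ \ \mathbf u\in\mathbb R^d,\ \mathbf a_c\in\mathbb R^{\rho d},\ \pi^k\in\Delta^{C-1}\Big\},\qquad \mathrm{OPT}=\inf_{X\in\mathcal M}\frac{F(X)}K .$$

This is the FLoRAL objective of [1]. For convex losses, Jensen's inequality gives $\mathrm{OPT}\le\sum_cp(c)f_c(\mathbf w_c)$ for every router and all $\mathbf w_c=\mathbf u+\Lambda(\mathbf a_c)$. A bound against OPT therefore also holds against the mixed cluster objective, whatever the true router is.

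## 4 Analysis

**The earlier bound.** In [1], each of $K$ workers receives an unbiased gradient of $f_c$ with variance at most $\sigma^2$ and second moment at most $G^2$. We call this the *cluster oracle*. As the proof in [1] requires, we take its samples to be independent across workers and steps. Every $H$ steps, the workers are averaged with learned weights $\hat{\mathbf p}_{c,t}$.

Put $\delta_{c,t}=\hat{\mathbf p}_{c,t}-\mathbf p_c$. The main theorem of [1] assumes that no coordinate of $|\delta_{c,t}|$ exceeds its initial value. It also assumes $\|\delta_{c,t}\|_1^2\le(t+s)^{-\beta}\|\delta_{c,0}\|_1^2$, where $\beta\in(0,1)$ and $s$ is a stepsize offset. It concludes that

$$\mathbb Ef_c(\hat{\mathbf w}_{c})-\min f_c\le O\Big(\frac{\sigma^2\|\mathbf p_c\|^2}{\mu T}+\frac{G^2\|\delta_{c,0}\|_1^2}{\mu T^{1+\beta}}+\frac{G^2\kappa H^2}{\mu T^2}\Big).\tag{1}$$

For one-hot routers, the $p(c)$-average of the first term is $C\sigma^2/(\mu KT)$.

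**Our setting.** A query by client $k$ at $\mathbf w$ returns $\nabla f^k(\mathbf w)+\xi$. The noise $\xi$ is a fresh, centered draw whose law may depend on $k$ and $\mathbf w$.

**Assumption 4.1** (Smoothness and strong convexity). Each $f^k$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 4.2** (Bounded variance). $\mathbb E\|\xi\|^2\le\sigma^2$.

**Assumption 4.3** (Noise per direction). For some $\nu>0$, one of the following holds for all queries.

- (a) $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\nu^2\|v\|^2/2}$ for all $v$. In this case we set $\tau=0$ and $q=4$.
- (b) $\mathrm{Cov}(\xi)\preceq\nu^2I$ and $\mathbb E\|\xi\|^q\le\tau^q$ for some $q\in(2,4]$.

We call the noise *isotropic* if $\nu^2=O(\sigma^2/d)$. Let $\mathbf w_0$ be the initial point and $F_0=\frac1K\sum_k(f^k(\mathbf w_0)-\min f^k)$. The algorithm is in Appendix A and the proofs are in Appendix B.

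**Theorem 4.4** (Convergence rate). *Let Assumptions 4.1–4.3 hold, and put $D=\min\{Kd,\,(C-1)(\rho d+K)\}$ and $c_0=1/200$. Algorithm 1 outputs client models $\hat X$ with*

$$\frac{\mathbb EF(\hat X)}K-\mathrm{OPT}\le O\Big(\frac{\sigma^2+\nu^2D}{\mu KT}+\frac{\tau^q}{\mu\nu^{q-2}T^{q/2}}+\frac{\sigma^2}{\mu T}e^{-\frac{c_0T}{H\sqrt\kappa}}+F_0e^{-\frac{c_0T}{\sqrt\kappa}}\Big).\tag{2}$$

*For $C=1$, Assumption 4.3 is not needed and the second term is absent.*

The first term charges $\sigma^2$ for the base model and $\nu^2$ for each adaptor or router parameter. The third term is the cost of infrequent communication. It is dominated by the first once $T/H\ge c_0^{-1}\sqrt\kappa\log K$. The client minimizers need not lie in or near $\mathcal M$.

**Theorem 4.5** (Lower bound). *Consider a LoRA layer and any algorithm that uses $T$ gradients per client, with unlimited communication. There is a universal $c_1>0$ such that each of the following holds for some quadratic losses with $L=\mu$, $\arg\min F\in\mathcal M$ and $F_0\le\sigma^2/(\mu T)$.*

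*(a) With noise $\mathcal N(0,\sigma^2I/d)$,*

$$\frac{\mathbb EF(\hat X)}K-\mathrm{OPT}\ge c_1\frac{\sigma^2}{\mu T}\min\Big\{1,\ \frac{1+(C-1)\rho}K+\frac{C-1}d\Big\}.\tag{3}$$

*(b) With $C\ge2$, a one-hot router and Gaussian noise of variance $\sigma^2$ in a single direction, the left side of (3) is at least $c_1\sigma^2/(\mu T)$.*

For isotropic noise, the first term of (2) matches (3). If moreover $C\rho\le1$ and $CK\le d$, the rate is $\sigma^2/(\mu KT)$, as though all clients had the same loss. This improves the averaged leading term of (1) by a factor of $C$, although the router is unknown. Part (b) explains why $\nu$ must appear: under Assumption 4.2 alone, an unknown router rules out any speedup.

**Corollary 4.6** (Recovering the earlier bound). *Let $f_c$ be $L$-smooth and $\mu$-strongly convex, and suppose the cluster oracle is available, with $\max\{\sigma,\|\nabla f_c(\mathbf w_0)\|\}\le G$. Run Algorithm 1 on $f_c$ with $C=1$. The mean $\hat{\mathbf w}_c$ of its outputs satisfies*

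$$\mathbb Ef_c(\hat{\mathbf w}_c)-\min f_c\le O\Big(\frac{\sigma^2}{\mu KT}+\frac{G^2}{\mu}e^{-c_0T/(H\sqrt\kappa)}\Big).$$

*This implies (1) with its middle term deleted.*

In this special case the method is restarted accelerated minibatch SGD, whose rate is known [14]. The router hypotheses can also be dropped for the iteration of [1] itself, by a weighted version of the local SGD analysis in [21, 22].

**Proposition 4.7** (The original iteration). *Let $f_c$ be $L$-smooth and $\mu$-strongly convex, with minimizer $\mathbf w_c^*$. Run local SGD with the cluster oracle, assuming only variance at most $\sigma^2$. Let the weights $\hat{\mathbf p}_{c,t}$ be arbitrary probability vectors, fixed at the start of each round as in [1]. Take $\eta_t=3/(\mu(t+s))$ with $s=\max\{H,12\kappa\}\le T$. Then the $(t+s)^2$-weighted average $\hat{\mathbf w}_c$ of the aggregated iterates satisfies*

$$\mathbb Ef_c(\hat{\mathbf w}_c)-\min f_c\le O\Big(\frac{\sigma^2\|\mathbf p_c\|^2}{\mu T}+\frac{\sigma^2}{\mu T^3}\sum_{t<T}(t+s)\mathbb E\|\delta_{c,t}\|_2^2+\frac{\sigma^2\kappa H}{\mu T^2}+\frac{\mu s^3\|\mathbf w_0-\mathbf w_c^*\|^2}{T^3}\Big).$$

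Under the decay hypothesis of [1], this replaces $G$ by $\sigma$ and $H^2$ by $H$ in (1). The full bound of [1] also has a $T^{-3}$ term. That term and the stepsize of [1] depend on a cluster uniformity constant $U_c$, which is absent here.

**Scope.** Theorem 4.4 concerns a new algorithm with full participation. It asks for strong convexity of each client loss, bounds the average over clients, and returns one model per client. These models need not form a point of $\mathcal M$. The next section discusses rounding and computation.

## 5 Practical Implementation

**Server computation.** Clients only compute gradients and run a standard local method. The server in Theorem 4.4 optimizes over a set built from $\mathcal M$, and we do not claim that this is tractable. A relaxation gives the following result.

**Theorem 5.1** (Polynomial time). *For a LoRA layer with $C\ge2$, a variant of Algorithm 1 satisfies (2) with $D$ replaced by*

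$$D_{\rm sdp}=\min\Big\{Kd,\ \ C(K+d),\ \ CK+C^{3/2}r\big(\sqrt{Kd}+m+n\big)\sqrt{\log2d}\Big\}.$$

*Its server solves polynomially many singular value problems and semidefinite programs of polynomial size, which we treat as exact operations.*

For isotropic noise, this is optimal when $K\ge d$. It is also optimal when $C^3r^2\log(2d)\le\min\{d/K,m^2,n^2\}$, and then it gives the full rate $\sigma^2/(\mu KT)$. Taking $n=r=1$ covers every adaptor family, with $D_{\rm sdp}\le C(K+d)$.

**Returning a mixture of adaptors.** Suppose $X^*=\arg\min F\in\mathcal M$, and let $\varepsilon$ be the left side of (2). With the rounding map of Appendix A, put $\tilde X=P_0\hat X+\mathrm{Rnd}(P\hat X)$. Property (4) below and strong convexity give

$$\tfrac1K\mathbb E\|\tilde X-X^*\|^2\le18\varepsilon/\mu ,$$

so the excess loss of $\tilde X$ is at most $9\kappa\varepsilon$. For Theorem 4.4, $\tilde X$ lies in the closure of $\mathcal M$. For Theorem 5.1, it is a base model plus mixtures of $C$ adaptors of rank at most $Cr$.

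## 6 Conclusion

We determined the optimal rate for personalization with an unknown mixture of low-rank adaptors under isotropic noise. Some questions remain open:

- Can (3) be attained in polynomial time for all parameters?
- Can an output in $\mathcal M$ attain it without the factor $\kappa$ lost in rounding?
- Does simultaneous gradient descent on the router and the adaptors attain it?

## References

[1] A. J. Almansoori, S. Horváth, M. Takáč. Collaborative and efficient personalization with mixtures of adaptors. arXiv:2410.03497.

[2] O. Marfoq et al. Federated multi-task learning under a mixture of distributions. NeurIPS 2021.

[3] A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. arXiv:2006.04088.

[4] M. Werner et al. Provably personalized and robust federated learning. arXiv:2306.08393.

[5] H. A. Salehi, M. Mahdavi, A. A. Mahyari, M. H. Amini. From task mixtures to specialized experts. arXiv:2610.00580.

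[6] X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.

[7] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[8] Y. Duan, K. Wang. Adaptive and robust multi-task learning. arXiv:2202.05250.

[9] M. Even, L. Massoulié. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975.

[10] E. Hu et al. LoRA: low-rank adaptation of large language models. ICLR 2022.

[11] G. Magakyan et al. Collaborative and efficient fine-tuning: leveraging task similarity. arXiv:2602.07218.

[12] S. He, L. Chen, L. Feng. Federated LoRA fine-tuning for LLMs via collaborative alignment. arXiv:2605.21217.

[13] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR, 2010.

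[14] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization II. SIAM J. Optim., 2013.

[15] A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery. NeurIPS 2012.

[16] A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. Inf. Inference, 2023.

[17] S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.

[18] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.

[19] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS 2012.

[20] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS 2007.

[21] S. Stich. Local SGD converges fast and communicates little. ICLR 2019.

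[22] B. Woodworth et al. Is local SGD better than minibatch SGD? arXiv:2002.07839.

[23] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. Mach. Learn., 2008.

[24] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

[25] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn., 1995.

[26] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. JCTA, 1995.

[27] S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT 2015.

[28] G. Aubrun. Partial transposition of random states and non-centered semicircular distributions. Random Matrices Theory Appl., 2012.

[29] L. De Lathauwer, B. De Moor, J. Vandewalle. A multilinear singular value decomposition. SIAM J. Matrix Anal. Appl., 2000.

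[30] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

## A Algorithm

Let $\mathcal Q$ be a nonempty compact convex set of symmetric $d\times d$ matrices with $0\preceq Q\preceq I$. In the spirit of multi-task feature learning [23], define a seminorm, its width and its Moreau envelope:

$$\|S\|_{\mathcal Q}^2=\max_{Q\in\mathcal Q}\sum_k\langle S^k,QS^k\rangle,\qquad W=\mathbb E\|\mathbf g\|_{\mathcal Q}^2,\qquad \phi(S)=\min_{S'\in\mathcal H}\tfrac12\|S'\|_{\mathcal Q}^2+\tfrac12\|S-S'\|^2 .$$

The function $\phi$ is convex and $1$-smooth, and $\phi\le\frac12\|\cdot\|_{\mathcal Q}^2$. Also $W\le Kd$.

Let $\mathrm{Rnd}:P\mathcal H\to P\mathcal H$ be measurable. We call $(\mathcal Q,\mathrm{Rnd})$ *admissible* if, for all $V\in P\mathcal M$ and $Y\in P\mathcal H$, the residual $B=V-\mathrm{Rnd}(Y)$ satisfies

$$\|B\|\le3\|V-Y\|,\qquad\langle S,B\rangle\le\|S\|_{\mathcal Q}\|B\|\quad\text{for all }S\in\mathcal H.\tag{4}$$

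For $C=1$ we have $P\mathcal M=\{0\}$, and we use the *trivial pair* $\mathcal Q=\{0\}$, $\mathrm{Rnd}=0$. Then $\phi=0$. Pairs for $C\ge2$ are constructed in Section B.2.

Set $\lambda=\mu/144$ and $N_0=\lceil102\sqrt\kappa\rceil$, and let $c_2$ be the universal constant of Lemma B.1. For a stage with $N$ rounds, batch size $H$ and center $X_\circ$, define

$$a_t=\frac{2t}{N(N+1)},\qquad A_t=\sum_{i\le t}a_i,\qquad\gamma_t^2=\frac{c_2\nu^2}H\Big(\frac1N+\sum_{i=t+1}^Na_i^2\Big),$$

$$\psi(S)=\langle S,X_\circ\rangle+\frac1\lambda\Big(\frac12\|P_0S\|^2+\phi(PS)\Big),\qquad\Psi_t(S)=\mathbb E\,\psi(S+\gamma_tP\mathbf g).$$

Given $S_t$, the server forms $\tilde Z_t$ as the mean of $NKd$ fresh copies of $\nabla\psi(S_t+\gamma_tP\mathbf g)$. This is an unbiased estimate of $Z_t:=\nabla\Psi_t(S_t)$ and uses no client queries.

**Procedure Stage$(\bar Y,N,H)$.**

1. Set $X_\circ=P_0\bar Y+\mathrm{Rnd}(P\bar Y)$, $S_0=0$ and $X_0=\tilde Z_0$.
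2. For $t=1,\dots,N$:
   - Set $Y_t=(A_{t-1}X_{t-1}+a_t\tilde Z_{t-1})/A_t$.
   - Client $k$ uploads the mean of $H$ stochastic gradients at $Y_t^k$. Write the stacked result as $\nabla F(Y_t)+\xi_t$.
   - Set $S_t=S_{t-1}-a_t(\nabla F(Y_t)+\xi_t)$ and $X_t=(A_{t-1}X_{t-1}+a_t\tilde Z_t)/A_t$.
3. Return $X_N$ and $\bar Y^+=\sum_ta_tY_t$.

**Procedure Run$(X^{(0)},R,H)$.**

1. Set $J=\lfloor R/(2N_0)\rfloor$, $N_j=N_0+\lfloor2^{j-J}R/4\rfloor$ for $j\in[J]$, and $\bar Y^{(0)}=X^{(0)}$.
2. For $j=1,\dots,J$, let $(X^{(j)},\bar Y^{(j)})=\mathrm{Stage}(\bar Y^{(j-1)},N_j,H)$.
3. Return $\big(2X^{(0)}+\sum_{j=1}^J8^jX^{(j)}\big)\big/\big(2+\sum_{j=1}^J8^j\big)$.

**Algorithm 1.**

1. Each client executes $\mathrm{Run}(\mathbf w_0,T/2,1)$ alone, with $K=C=1$. The results form $X^{\rm loc}$.
2. Output $\hat X=\mathrm{Run}(X^{\rm loc},T/(2H),H)$.

Since $\sum_jN_j\le R$, each client uses at most $T$ gradients and $1+T/(2H)\le T/H$ uploads.

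## B Proofs

We first prove a bound for any admissible pair in terms of $W$, and then bound $W$. We use

$$A_N=1,\qquad a_t\le\frac2N,\qquad\frac{a_t^2}{A_t}\le\frac4{N^2},\qquad\sum_ta_t^2\le\frac4{3N}.$$

Each $\Psi_t$ is convex and $1/\lambda$-smooth, so

$$\Psi_t(S')\ge\Psi_t(S)+\langle\nabla\Psi_t(S),S'-S\rangle+\frac\lambda2\|\nabla\Psi_t(S')-\nabla\Psi_t(S)\|^2.\tag{5}$$

All iterates are square integrable, because the gradient maps are Lipschitz and $\|\mathrm{Rnd}(Y)\|\le3\|Y\|$. We write $\mathbb E_t$ for expectation conditional on everything before the queries of round $t$.

### B.1 Bounding descent

The first lemma shows that lowering the smoothing from $\gamma_{t-1}$ to $\gamma_t$ pays for the noise of round $t$.

**Lemma B.1** (Gradient noise). *For a suitable universal $c_2$, there are deterministic $\epsilon_t\ge0$ such that, for all $S$,*

$$\mathbb E_t\Psi_t(S-2a_t\xi_t)\le\Psi_{t-1}(S)+\epsilon_t,\qquad\sum_t\epsilon_t=O\Big(\frac{\sigma^2}{\mu NH}+\frac{K\tau^q}{\mu\nu^{q-2}(NH)^{q/2}}\Big).$$

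*For the trivial pair, the last term is absent and Assumption 4.3 is not needed.*

*Proof.* The linear part of $\psi$ is unchanged in expectation. The quadratic part grows by $2a_t^2\mathbb E_t\|P_0\xi_t\|^2/\lambda\le2a_t^2\sigma^2/(\lambda H)$, by independence across clients. These increments sum to the first term, which settles the trivial pair.

For the remaining part, put $\chi(x)=\phi(PS+Px)$ and $\Phi(x)=\mathbb E\chi(x+\gamma_t\mathbf g)$. Both are convex and $1$-smooth. We must compare $\mathbb E_t\Phi(-2a_t\xi_t)$ with $\mathbb E\Phi(h\mathbf g)$, where $h^2=\gamma_{t-1}^2-\gamma_t^2=c_2\nu^2a_t^2/H$.

*Case (a).* We use [24, Theorem 1.1]: if a centered vector $x$ satisfies $\Pr(|\langle v,x\rangle|>u)\le2e^{-u^2/2}$ for all unit $v$ and all $u\ge0$, then $\mathbb E\Phi(x)\le\mathbb E\Phi(c_*\mathbf g)$ for every convex $\Phi$, with $c_*$ universal. By independence and the Chernoff bound, $-\sqrt H\xi_t/\nu$ satisfies this hypothesis. Take $c_2=\max\{8,4c_*^2\}$. By Jensen's inequality, increasing the covariance of a centered Gaussian cannot decrease the mean of $\Phi$. Hence $\mathbb E_t\Phi(-2a_t\xi_t)\le\mathbb E\Phi(h\mathbf g)$.

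*Case (b).* We use Lindeberg's replacement method. Fix $x,y$ and let $\varphi(u)=\Phi(y+ux)$. Then

$$\varphi''(u)=\mathbb E\big[x^\top\nabla^2\chi(y+ux+\gamma_t\mathbf g)\,x\big],$$

and the integrand lies in $[0,\|x\|^2]$ almost surely. Differentiating the Gaussian density twice multiplies the integrand by $(\langle\mathbf g,x\rangle^2-\|x\|^2)/\gamma_t^2$. Thus $|\varphi''''|\le2\|x\|^4/\gamma_t^2$, and Taylor's theorem gives

$$\Big|\frac{\Phi(y+x)+\Phi(y-x)}2-\Phi(y)-\frac12x^\top\nabla^2\Phi(y)x\Big|\le\min\Big\{\|x\|^2,\frac{\|x\|^4}{\gamma_t^2}\Big\}\le\frac{\|x\|^q}{\gamma_t^{q-2}}.\tag{6}$$

Let $\xi_t'$ be a conditionally independent copy of $\xi_t$. Jensen's inequality gives $\mathbb E_t\Phi(-2a_t\xi_t)\le\mathbb E_t\Phi(2a_t(\xi_t'-\xi_t))$. The last argument is a sum of $KH$ independent symmetric vectors $x_i$ with $\mathbb E_t\|x_i\|^q\le(4a_t\tau/H)^q$.

Replace them one at a time by centered Gaussians $x_i'$ with the same covariances. These satisfy

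$$\mathbb E_t\|x_i'\|^q\le\big(3(\mathbb E_t\|x_i\|^2)^2\big)^{q/4}\le3\,\mathbb E_t\|x_i\|^q .$$

By (6), the total change is at most $4KH(4a_t\tau/H)^q\gamma_t^{2-q}$. The Gaussian sum has covariance at most $(8a_t^2\nu^2/H)I\preceq h^2I$, so the resulting mean is at most $\mathbb E\Phi(h\mathbf g)$. Finally, divide by $\lambda$ and sum over $t$, using $a_t\le2/N$ and $\gamma_t^2\ge\nu^2/(NH)$. ∎

**Lemma B.2** (Descent in one round).

$$\mathbb E_t\Big[a_t\langle\nabla F(Y_t),Z_t\rangle+\frac\lambda{18}\|Z_t-Z_{t-1}\|^2+\Psi_t(S_t)\Big]\le\Psi_{t-1}(S_{t-1})+\epsilon_t .$$

*Proof.* Write $S=S_{t-1}$, $S'=S-a_t\xi_t$, $\bar Z=\nabla\Psi_t(S)$ and $Z'=\nabla\Psi_t(S')$. Define

$$\mathcal B(x)=\Psi_t(S+x)-\Psi_t(S)-\langle\bar Z,x\rangle,\qquad\theta=\Psi_{t-1}(S)-\Psi_t(S).$$

With $h$ as above, $\theta=\mathbb E\mathcal B(hP\mathbf g)$ and $Z_{t-1}=\mathbb E\nabla\Psi_t(S+hP\mathbf g)$. The function $\mathcal B$ is convex and vanishes at $0$, so Lemma B.1 gives

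$$\mathbb E_t\mathcal B(-a_t\xi_t)\le\tfrac12\mathbb E_t\mathcal B(-2a_t\xi_t)\le\tfrac12(\theta+\epsilon_t).\tag{7}$$

By (5) and Jensen's inequality, $\|Z_{t-1}-\bar Z\|^2\le2\theta/\lambda$. By (5) and (7), $\mathbb E_t\|Z'-\bar Z\|^2\le(\theta+\epsilon_t)/\lambda$. Splitting $Z_t-Z_{t-1}$ at $Z'$ and $\bar Z$ therefore gives

$$\frac\lambda{18}\mathbb E_t\|Z_t-Z_{t-1}\|^2\le\frac\lambda6\mathbb E_t\|Z_t-Z'\|^2+\frac\theta2+\frac{\epsilon_t}6 .$$

Next, $S'-S_t=a_t\nabla F(Y_t)$. Applying (5) at $S_t$ and then (7), we get

$$\mathbb E_t\Big[\Psi_t(S_t)+a_t\langle\nabla F(Y_t),Z_t\rangle+\frac\lambda2\|Z_t-Z'\|^2\Big]\le\mathbb E_t\Psi_t(S')\le\Psi_{t-1}(S)-\frac\theta2+\frac{\epsilon_t}2 .$$

Adding the last two displays proves the claim. ∎

**Lemma B.3** (Descent in one stage). *For an admissible pair, $N\ge N_0$, any input $\bar Y$ and any $U\in\mathcal M$,*

$$\mathbb EF(X_N)-F(U)+\frac\mu2\mathbb E\|\bar Y^+-U\|^2\le\frac\mu{16}\|\bar Y-U\|^2+v(N),$$

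*where*

$$v(N)=O\Big(\frac{\sigma^2+\nu^2(W+1)}{\mu NH}+\frac{K\tau^q}{\mu\nu^{q-2}(NH)^{q/2}}\Big).$$

*For the trivial pair, $v(N)=O(\sigma^2/(\mu NH))$.*

*Proof.* We have $X_t-Y_t=(a_t/A_t)(\tilde Z_t-\tilde Z_{t-1})$. Apply smoothness between $Y_t$ and $X_t$, convexity between $Y_t$ and $X_{t-1}$, and strong convexity between $Y_t$ and $U$. This yields

$$A_tF(X_t)\le A_{t-1}F(X_{t-1})+a_t\Big[F(U)-\frac\mu2\|Y_t-U\|^2+\langle\nabla F(Y_t),\tilde Z_t-U\rangle\Big]+\frac{La_t^2}{2A_t}\|\tilde Z_t-\tilde Z_{t-1}\|^2 .$$

The last coefficient is at most $2L/N^2\le\lambda/36$.

The error $\tilde Z_t-Z_t$ is conditionally centered, so it drops out of the inner product in expectation. Since $\nabla\psi$ is $1/\lambda$-Lipschitz, its second moment is at most $\gamma_0^2/(\lambda^2N)$. Hence

$$\frac\lambda{36}\mathbb E\|\tilde Z_t-\tilde Z_{t-1}\|^2\le\frac\lambda{18}\mathbb E\|Z_t-Z_{t-1}\|^2+\frac{\gamma_0^2}{\lambda N}.$$

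Sum over $t$ and apply Lemma B.2. We have $\mathbb ES_N=-\sum_ta_t\mathbb E\nabla F(Y_t)$. Jensen's inequality gives $\Psi_N\ge\psi$ and $\|\bar Y^+-U\|^2\le\sum_ta_t\|Y_t-U\|^2$. Therefore

$$\mathbb EF(X_N)-F(U)+\frac\mu2\mathbb E\|\bar Y^+-U\|^2\le\mathbb E\big[\langle S_N,U\rangle-\psi(S_N)\big]+\Psi_0(0)+\frac{\gamma_0^2}\lambda+\sum_t\epsilon_t.\tag{8}$$

To bound the first term on the right, let $B=P(U-X_\circ)=PU-\mathrm{Rnd}(P\bar Y)$. For all $S$ and $S'$, (4) gives

$$\langle PS,B\rangle\le\big(\|S'\|_{\mathcal Q}+\|PS-S'\|\big)\|B\|\le\frac{\|S'\|_{\mathcal Q}^2+\|PS-S'\|^2}{2\lambda}+\lambda\|B\|^2 .$$

Minimize over $S'$ and use Young's inequality on the $P_0$ component. We obtain

$$\langle S,U\rangle-\psi(S)\le\frac\lambda2\|P_0(U-\bar Y)\|^2+\lambda\|B\|^2\le9\lambda\|U-\bar Y\|^2=\frac\mu{16}\|U-\bar Y\|^2 .$$

The vectors $P\mathbf g$ and $P_0\mathbf g$ are independent, so Jensen's inequality gives $\mathbb E\|P\mathbf g\|_{\mathcal Q}^2\le W$. Thus $\Psi_0(0)\le\gamma_0^2W/(2\lambda)$, where $\gamma_0^2=O(\nu^2/(NH))$. Lemma B.1 bounds the last term of (8).

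For the trivial pair, $\tilde Z_t=Z_t$ and $\Psi_0(0)=0$, so the terms involving $\gamma_0$ do not arise. ∎

### B.2 Bounding the width

**Lemma B.4** (Exact pair). *For $C\ge2$ and any adaptor family, there is an admissible pair with $W=O(D)$.*

*Proof.* Consider the cone

$$\mathcal T=\Big\{B:\ B^k=\sum_{c=1}^{2C}z_c^k\Lambda(\mathbf a_c),\ \ z_c^k\in\mathbb R,\ \mathbf a_c\in\mathbb R^{\rho d}\Big\}.$$

Let $\mathcal Q$ be the closed convex hull of the orthogonal projectors onto spans of $2C$ adaptors. Then

$$\|S\|_{\mathcal Q}=\sup\{\langle S,B\rangle:B\in\mathcal T,\ \|B\|\le1\}.$$

Let $\mathrm{Rnd}(Y)$ be a measurably chosen nearest point to $Y$ in the closure of $P\mathcal M$. The residual $V-\mathrm{Rnd}(Y)$ has norm at most $2\|V-Y\|$ and lies in the closure of $\mathcal T$. This proves (4).

The parameters of a unit vector in $\mathcal T$ can be arbitrarily large, so we cover these vectors through a VC bound. The cone $\mathcal T$ is the image of a polynomial map of degree at most three in $\ell=2C(\rho d+K)$ variables. By Warren's theorem in the form given in [25], $M\ge\ell$ such polynomials realize at most $(24eM/\ell)^\ell$ sign patterns. Hence the halfspaces $\{x:\langle x,B\rangle>0\}$, $B\in\mathcal T$, have VC dimension at most $10\ell$.

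By [26], under any probability measure, a class of VC dimension $v$ has at most $e(v+1)(2e/\epsilon)^v$ members whose pairwise symmetric differences have measure at least $\epsilon$. For unit vectors $B,B'$, the Gaussian measure of the symmetric difference is $\angle(B,B')/\pi\ge\|B-B'\|/\pi$. So the unit vectors of $\mathcal T$ have metric entropy $O(\ell\log(4/\epsilon))$ at each scale $\epsilon\le2$.

Dudley's entropy integral gives $\mathbb E\|\mathbf g\|_{\mathcal Q}=O(\sqrt\ell)$. The seminorm is $1$-Lipschitz, so its variance is at most $1$ by the Gaussian Poincaré inequality. Thus $W=O(\ell)$. Together with $W\le Kd$, this gives $W=O(D)$. ∎

The relaxation uses the partial transpose $Q^\Gamma_{(i,j),(i',j')}=Q_{(i,j'),(i',j)}$, which preserves the Frobenius inner product. Rearrangements of this kind underlie the certificates for tensor PCA in [27], and their effect on Wishart matrices is studied in [28].

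**Lemma B.5** (Semidefinite pair). *For a LoRA layer with $C\ge2$, let*

$$\mathcal Q=\{0\preceq Q\preceq I:\ \operatorname{tr}Q\le2C,\ \|Q^\Gamma\|_*\le3C^{3/2}r\},$$

*where $\|\cdot\|_*$ is the nuclear norm. Let $\mathrm{Rnd}$ be the truncated higher-order SVD [29] with ranks $(Cr,Cr,C-1)$. This pair is admissible and has $W=O(D_{\rm sdp})$. One semidefinite program evaluates $\nabla\phi$.*

*Proof. Admissibility.* View $Y$ as an $m\times n\times K$ tensor. For $i=1,2,3$, let $\Pi_i$ project mode $i$ onto the leading singular vectors of the $i$th unfolding, keeping only nonzero singular values. Then $\mathrm{Rnd}(Y)=\Pi_1\Pi_2\Pi_3Y$ lies in $P\mathcal H$.

A point $V\in P\mathcal M$ has blocks $\sum_c(\pi_c^k-p(c))\Lambda(\mathbf a_c)$, whose coefficients sum to zero. Its unfoldings therefore have ranks at most $(Cr,Cr,C-1)$. The projections commute, so the Eckart–Young theorem gives

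$$\|Y-\mathrm{Rnd}(Y)\|^2\le\sum_i\|Y-\Pi_iY\|^2\le3\|Y-V\|^2 .$$

Thus $B=V-\mathrm{Rnd}(Y)$ satisfies $\|B\|\le(1+\sqrt3)\|V-Y\|$.

Let $\Pi$ project onto the span of the blocks $B^k$, and let $(E_l)$ be an orthonormal basis of that span. There are at most $2C$ basis matrices. Their columns lie in a common space of dimension at most $2Cr$, and so do their rows. The operator $\Pi^\Gamma$ maps a matrix $A$ to $\sum_lE_lA^\top E_l$, so its rank is at most $(2Cr)^2$. Hence

$$\|\Pi^\Gamma\|_*\le2Cr\|\Pi\|_F\le3C^{3/2}r .$$

So $\Pi\in\mathcal Q$, and $\langle S,B\rangle=\sum_k\langle\Pi S^k,B^k\rangle\le\|S\|_{\mathcal Q}\|B\|$.

*Width.* Viewing $\mathbf g$ as a $d\times K$ matrix, we have $W\le2C\,\mathbb E\|\mathbf g\|_{\rm op}^2=O(C(K+d))$. With $M=\sum_k(\mathbf g^k\mathbf g^{k\top}-I)$, we also have

$$W\le2CK+3C^{3/2}r\,\mathbb E\|M^\Gamma\|_{\rm op}.$$

Let $\mathbf g'$ be an independent copy of $\mathbf g$. Then $\mathbf x=(\mathbf g+\mathbf g')/\sqrt2$ and $\mathbf y=(\mathbf g-\mathbf g')/\sqrt2$ are independent standard Gaussians, and

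$$\mathbf g^k\mathbf g^{k\top}-\mathbf g'^k\mathbf g'^{k\top}=\mathbf x^k\mathbf y^{k\top}+\mathbf y^k\mathbf x^{k\top}.$$

Write $\mathsf X_k,\mathsf Y_k$ for $\mathbf x^k,\mathbf y^k$ as $m\times n$ matrices. Up to a fixed column permutation, $(\mathbf x^k\mathbf y^{k\top})^\Gamma$ equals $\mathsf X_k\otimes\mathsf Y_k^\top$. Jensen's inequality then gives

$$\mathbb E\|M^\Gamma\|_{\rm op}\le2\,\mathbb E\Big\|\sum_k\mathsf X_k\otimes\mathsf Y_k^\top\Big\|_{\rm op}.$$

By [30, Theorem 4.1.1], a standard Gaussian series with $d\times d$ coefficients $M_i$ has expected norm at most $\sqrt{2v\log2d}$, where $v=\max\{\|\sum M_iM_i^\top\|_{\rm op},\|\sum M_i^\top M_i\|_{\rm op}\}$. Conditionally on $\mathbf y$, the coefficients are $e_ie_j^\top\otimes\mathsf Y_k^\top$, so

$$v=\max\Big\{n\Big\|\sum_k\mathsf Y_k^\top\mathsf Y_k\Big\|_{\rm op},\ m\Big\|\sum_k\mathsf Y_k\mathsf Y_k^\top\Big\|_{\rm op}\Big\}.$$

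An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. Hence $\mathbb E\sqrt v\le2\sqrt{Kd}+m+n$, which proves the bound on $W$.

*Computation.* Exchanging the minimum and the maximum in the definition of $\phi$ gives

$$\phi(S)=\frac12\|S\|^2-\frac12\min_{Q\in\mathcal Q}\sum_k\langle S^k,(I+Q)^{-1}S^k\rangle .$$

By Schur complements, this minimization is a semidefinite program. For any minimizer $Q$, we have $\nabla\phi(S)^k=Q(I+Q)^{-1}S^k$. ∎

### B.3 Convergence rates

*Proof of Theorems 4.4 and 5.1.* Fix $U\in\mathcal M$ and consider one call of Run. Put

$$e_j=\mathbb EF(X^{(j)})-F(U),\qquad b_j=\frac\mu2\mathbb E\|\bar Y^{(j)}-U\|^2,\qquad e^*=\mathbb EF(X^{(0)})-\min F .$$

Lemma B.3 gives $e_j+b_j\le b_{j-1}/8+v(N_j)$. The $e_j$ may be negative, so the $b_j$ need not contract. However, multiplying by $8^j$ makes them telescope:

$$\sum_{j=1}^J8^je_j\le b_0+\sum_{j=1}^J8^jv(N_j).$$

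Strong convexity at the minimizer of $F$ gives $b_0\le2e^*+2(F(U)-\min F)$. Since $e_0=e^*-(F(U)-\min F)$, it follows that $2e_0+b_0\le4e^*$. The misspecification $F(U)-\min F$ has cancelled.

The total weight in the output $\hat X$ of Run is at least $8^J$. By convexity,

$$\mathbb EF(\hat X)-F(U)\le4\cdot8^{-J}e^*+\sum_{j=1}^J8^{j-J}v(N_j).$$

This also holds for $J=0$. From $N_0\le103\sqrt\kappa$ we get $8^{-J}\le8e^{-R/(100\sqrt\kappa)}$. From $N_j\ge2^{j-J}R/4$ we get $\sum_j8^{j-J}N_j^{-\alpha}\le2(4/R)^\alpha$ for $\alpha\in[1,2]$. Therefore

$$\mathbb EF(\hat X)-F(U)\le O\Big(e^*\exp\Big(-\frac{R}{100\sqrt\kappa}\Big)+\frac{\sigma^2+\nu^2(W+1)}{\mu RH}+\frac{K\tau^q}{\mu\nu^{q-2}(RH)^{q/2}}\Big),\tag{9}$$

and the terms containing $\nu$ are absent for the trivial pair.

First apply (9) to each client's local run, where $\mathcal M=\mathbb R^d$ and $U$ is that client's minimizer. Averaging over clients gives

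$$\frac{\mathbb EF(X^{\rm loc})-\min F}K=O\Big(F_0e^{-c_0T/\sqrt\kappa}+\frac{\sigma^2}{\mu T}\Big).$$

Then apply (9) to the joint run with $R=T/(2H)$, divide by $K$, and take the infimum over $U\in\mathcal M$. The trivial pair and Lemma B.4 give Theorem 4.4. Lemma B.5 gives Theorem 5.1. ∎

*Proof of Corollary 4.6.* Apply Theorem 4.4 with $C=1$ and every client loss equal to $f_c$. Use Jensen's inequality, $\sigma\le G$ and $F_0\le G^2/(2\mu)$. The comparison with (1) follows from $1/K\le\|\mathbf p_c\|^2$ and $e^{-x}\le2/x^2$. ∎

**Remark B.6** (Unequal weights). For a positive probability vector $\mathbf p=(p(k))_k$, use the variables $X^k=\sqrt{Kp(k)}\,\mathbf w^k$ and the objective $F=K\sum_kp(k)f^k(\mathbf w^k)$. Let $P_0$ project onto $\{(\sqrt{p(k)}\,\mathbf u)_k:\mathbf u\in\mathbb R^d\}$. This preserves $L$, $\mu$ and the rank and span properties used above. It multiplies $\nu^2$ and $\tau^2$ by at most $K\|\mathbf p\|_\infty$, and $\mathbb E\|P_0\xi_t\|^2\le K\|\mathbf p\|^2\sigma^2/H$. The same proof gives the leading term $(\sigma^2\|\mathbf p\|^2+\nu^2D\|\mathbf p\|_\infty)/(\mu T)$.

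### B.4 Lower bound

*Proof of Theorem 4.5.* By translation, take $\mathbf w_0=0$. Let $f^k(\mathbf w)=\frac\mu2\|\mathbf w-U^k\|^2$ with $U\in\mathcal M$, so that $\mathrm{OPT}=0$.

(a) Put $\nu^2=\sigma^2/d$. Any query by client $k$ is equivalent to a draw from $\mathcal N(U^k,\nu^2I/\mu^2)$. The sample means are sufficient, and their joint law is $\mathcal N(U,s^2I)$ with $s^2=\nu^2/(\mu^2T)$.

Suppose $\mathcal M$ contains a linear subspace of dimension $\ell$. Draw $U$ with independent uniform coordinates $\pm s$ in an orthonormal basis of that subspace. Any estimator gets each sign wrong with probability at least $\Pr(\mathcal N(0,1)>1)>1/7$, and a wrong sign costs at least $s^2$ in squared error. Hence, for some $U$,

$$\frac{\mathbb EF(\hat X)}K\ge\frac{\ell\nu^2}{14\mu KT},\qquad F_0=\frac{\ell\nu^2}{2\mu KT}\le\frac{\sigma^2}{\mu T}.\tag{10}$$

We exhibit three such subspaces. The last two are needed only for $C\ge2$. In both, all unspecified adaptors are zero, and adaptor $C$ receives the unassigned router mass.

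*Base model.* The points with equal blocks form a subspace of dimension $d$.

*Router.* Let $b=\min\{C-1,d\}$ and let $E_1,\dots,E_b$ be distinct matrix units. Consider any point with $U^k=\sum_{c\le b}z_c^kE_c$, and choose $z>\max|z_c^k|$. Take the base model $-z\sum_cE_c$, the adaptors $2bzE_c$, and $\pi_c^k=(z_c^k+z)/(2bz)$. This shows $U\in\mathcal M$. The dimension is $K\min\{C-1,d\}$.

*Adaptors.* Assume $m\ge n$. The client matrices contain $K\lfloor n/r\rfloor$ disjoint groups of $r$ columns. Select $\min\{C-1,K\lfloor n/r\rfloor\}$ groups and let $U$ be supported on them. Let adaptor $c$ be $C$ times the content of group $c$, and let the client that owns this group give it weight $1/C$. This shows $U\in\mathcal M$. The dimension is at least $\frac12\min\{(C-1)\rho d,Kd\}$.

The largest of these dimensions is at least a constant times $\min\{Kd,\ d+(C-1)(\rho d+K)\}$. Substituting into (10) gives (3).

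(b) Put all the noise along $E_1$, so that $\nu=\sigma$, and draw $U^k=\pm sE_1$ independently. This instance has at most two clusters and a one-hot router. The argument for (10) applies with $\ell=K$. ∎

### B.5 The original iteration

*Proof of Proposition 4.7.* Drop the index $c$ and define

$$\bar{\mathbf w}_t=\sum_k\hat{\mathbf p}_t^k\mathbf w_t^k,\qquad V_t=\sum_k\hat{\mathbf p}_t^k\|\mathbf w_t^k-\bar{\mathbf w}_t\|^2,\qquad e_t=f(\bar{\mathbf w}_t)-\min f,\qquad b_t=\|\bar{\mathbf w}_t-\mathbf w^*\|^2 .$$

The weights change only when all workers agree. Hence $\bar{\mathbf w}_{t+1}$ is obtained from $\bar{\mathbf w}_t$ by a step along the weighted stochastic gradient. That gradient has conditional mean $\bar g_t=\sum_k\hat{\mathbf p}_t^k\nabla f(\mathbf w_t^k)$ and variance at most $\sigma^2\|\hat{\mathbf p}_t\|^2$. Smoothness and strong convexity give

$$\langle\bar g_t,\bar{\mathbf w}_t-\mathbf w^*\rangle\ge e_t+\frac\mu2b_t-\frac L2V_t,\qquad\|\bar g_t\|^2\le4Le_t+2L^2V_t .$$

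Since $\eta_t\le1/(4L)$, we obtain

$$\mathbb Eb_{t+1}\le(1-\mu\eta_t)\mathbb Eb_t-\eta_t\mathbb Ee_t+\tfrac32L\eta_t\mathbb EV_t+\eta_t^2\sigma^2\mathbb E\|\hat{\mathbf p}_t\|^2 .$$

Exact gradient steps are nonexpansive, and the stepsize changes by a factor of at most two within a round. Conditionally on the start of the round, any two workers therefore satisfy $\mathbb E\|\mathbf w_t^k-\mathbf w_t^l\|^2\le8H\eta_t^2\sigma^2$. The weights are fixed under this conditioning, and $V_t=\frac12\sum_{k,l}\hat{\mathbf p}_t^k\hat{\mathbf p}_t^l\|\mathbf w_t^k-\mathbf w_t^l\|^2$. Thus $\mathbb EV_t\le4H\eta_t^2\sigma^2$.

Multiply the recursion by $(t+s)^3$, use $x^3(1-3/x)\le(x-1)^3$ for $x\ge1$, and sum:

$$\frac3\mu\sum_{t<T}(t+s)^2\mathbb Ee_t\le s^3b_0+\frac{9\sigma^2}{\mu^2}\sum_{t<T}(t+s)\mathbb E\|\hat{\mathbf p}_t\|^2+\frac{162LH\sigma^2T}{\mu^3}.$$

The claim follows from Jensen's inequality together with $\sum_{t<T}(t+s)^2\ge T^3/3$, $t+s\le2T$ and $\|\hat{\mathbf p}_t\|^2\le2\|\mathbf p\|^2+2\|\delta_t\|_2^2$. ∎
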